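# Energy constraints separate the private and quantum capacities of pure-loss channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde and Qi proved that, under mild finiteness conditions, the energy-constrained private and quantum capacities of a degradable channel coincide. We determine how far this equality extends among products of bosonic pure-loss channels. It holds for every positive-definite, number-conserving quadratic energy observable and every energy if and only if the channel is degradable or antidegradable. When one transmissivity lies above $1/2$ and all the others lie below, we also find the size of the gap in two regimes. If the energy observable couples the first mode to any other, the gap is of exact order $E^\alpha$ at low energy $E$, with an explicit exponent $\alpha>1$. If the first mode is lossy, a weak coupling $\gamma$ opens a gap $\exp[-(c+o(1))/\gamma^2]$ at every fixed energy, with $c$ explicit. For example, a balanced beam splitter whose two inputs belong to the sender and have different photon energies has a gap of order $E^2$. The converse bounds cover non-Gaussian inputs entangled across arbitrarily many channel uses.

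## I. Introduction

The quantum capacity $Q$ of a channel is the largest rate at which it transmits qubits reliably. The private capacity $P$ is the largest rate at which it transmits bits reliably while hiding them from its environment [2, 3]. One always has $Q\le P$, with equality for degradable channels [4], and the inequality can be strict [5–7].

Wilde and Qi [1] developed the theory of both capacities under an energy constraint. They showed that the equality survives for degradable channels, for any Gibbs energy observable under which the output entropy is bounded. They then evaluated the capacities of parallel pure-loss channels with transmissivities $\eta_j\ge1/2$ and energy observable $\sum_j\omega_j\hat a_j^\dagger\hat a_j$.

The restriction $\eta_j\ge1/2$ looks harmless. With that energy observable, the modes with $\eta_j<1/2$ can be left in the vacuum, and the two capacities still agree (see [4, 8, 9] and Proposition 1). The classical analogue points the same way: for a multi-antenna Gaussian wiretap channel, degraded or not, a Gaussian input without added noise is optimal under any covariance constraint [10]. One might therefore expect $P=Q$ for all transmissivities and all energy observables

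$$
G=\sum_{j,k=1}^m\Omega_{jk}\,\hat a_j^\dagger\hat a_k,\qquad\Omega>0. \tag{1}
$$

In the normal modes of $\Omega$, this is again the observable used in [1], and the channel is an interferometer followed by losses.

We prove that this expectation fails whenever some transmissivity is above $1/2$ and another is below. Suppose that $\eta_1>1/2>\eta_2,\dots,\eta_m$ and that $\Omega_{1j}\ne0$ for some $j\ne1$. Then

$$
P(E)-Q(E)=\Theta(E^\alpha)\qquad\text{as }E\to0, \tag{2}
$$

where $E$ is the energy per channel use and $\alpha>1$ is explicit. Both capacities are of order $E\ln(1/E)$, and every exponent $\alpha>1$ occurs. If also $\eta_1<1$ and the entries $\Omega_{1j}$, $j\neq1$, are scaled by $\gamma$, then at each fixed $E>0$,

$$
P(E)-Q(E)=\exp\!\left[-(c+o(1))/\gamma^2\right]\qquad\text{as }\gamma\to0. \tag{3}
$$

Thus an arbitrarily weak coupling separates the capacities, although they agree to every order in $\gamma$.

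The closest earlier results concern thermal noise. Sharma *et al.* [11] found private rates above the thermal coherent information for the thermal-loss channel. Exact quantum capacities at low noise were recently obtained in finite dimensions [12] and for thermal loss [13–15]. Zhuang [15] deduced that $P>Q$ for thermal loss at finite energy wherever a thermal input attains $Q$, and left the order of the gap open. That gap disappears when the environment is in the vacuum. In our setting the environment is in the vacuum, and the same channel has $P=Q$ or $P>Q$ depending only on the energy observable. We know of no earlier separation for a pure-loss channel.

The mechanism is the following. The coupling tilts the best signal mode away from the eigenmodes of the loss. The sender can then add noise that disturbs the environment's copy of the signal more than the receiver's. Noise of strength $\epsilon$ gains $\epsilon\ln(1/\epsilon)$ in private rate, at a cost linear in $\epsilon$. This combines artificial noise [16], the displaced thermal ensembles of [11, 15], and the logarithmic singularity of entropy exploited by Siddhu [17]. The main work is to show that no quantum code collects the whole logarithm, which we do without evaluating $Q$.

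Our contributions are organized as follows:

- Section III expresses the derivative of the output entropy with respect to the loss through the spectrum of a modular operator, and gives constraints on that spectrum.
- Section IV proves upper bounds on the private and coherent information at every block length (Propositions 2 and 3).
- Section V converts them into capacity bounds and gives a lower bound on the private capacity.
- Section VI proves (2) and (3) as Theorems 1 and 2. Theorem 3 classifies the products of pure-loss channels with $P=Q$ for all observables (1).

Section II collects background, and Section VII lists open questions.

## II. Preliminaries

### A. Pure-loss channels

Logarithms are natural, $H$ is the von Neumann entropy, $y_+=\max\{y,0\}$, and $g(x)=(x+1)\ln(x+1)-x\ln x$. Matrices are ordered by positive semidefiniteness, and a scalar in a matrix expression stands for that multiple of the identity.

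A contraction $T$ with $m$ columns defines a channel that maps each $m$-mode coherent state $|z\rangle$ to $|Tz\rangle$. Up to an isometry on the output, this channel depends only on $A=T^\dagger T$, and we denote it by $\mathcal L_A$. Its complement is $\mathcal L_{1-A}$. If $A\le A'$, then $\mathcal L_A$ is a post-processing of $\mathcal L_{A'}$. We study $\mathcal L_M$, where

$$
M=\operatorname{diag}(\eta_1,\dots,\eta_m),\qquad\hat M=1-M,\qquad\Sigma=M-\hat M, \tag{4}
$$

and $\eta_j\in[0,1]$. This channel is degradable if $\Sigma\ge0$ and antidegradable if $\Sigma\le0$.

Let $\hat a_{ij}$ be the annihilation operator of mode $j$ in channel use $i$, and put $\hat a_i(u)=\sum_j\bar u_j\hat a_{ij}$ for $u\in\mathbb C^m$. For an input state $\rho$ of $n$ uses, define the correlation matrix $N$ and the output entropy per use by

$$
u^\dagger Nu=\frac1n\sum_{i=1}^n\operatorname{Tr}\{\rho\,\hat a_i(u)^\dagger\hat a_i(u)\},\qquad S(A)=\frac1nH(\mathcal L_A^{\otimes n}(\rho)). \tag{5}
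$$

The energy per use is $\operatorname{Tr}\{\Omega N\}$. For an ensemble with average state $\rho$, let $\chi(A)$ be the Holevo information of the outputs of $\mathcal L_A^{\otimes n}$, divided by $n$. By data processing, $\chi(A)$ is nondecreasing in $A$.

### B. Energy-constrained capacities

Let $Q(E)$ and $P(E)$ be the capacities of $\mathcal L_M$ for the observable (1) and energy $E$, as defined in [1]. Uniform and average energy constraints give the same values [1, Theorem 1]. The observable (1) is a Gibbs observable and the output entropy is bounded at bounded energy, so the results of [1] apply. We use four known facts.

1. $Q(E)$ is the limit as $n\to\infty$ of the supremum of $S(M)-S(\hat M)$ over states with $\operatorname{Tr}\{\Omega N\}\le E$ [1, Theorem 5].
2. $P(E)$ is at most the corresponding limit for $\chi(M)-\chi(\hat M)$ over finite ensembles [1, proof of Theorem 4].
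3. For a finite single-use ensemble with bounded photon number, $\chi(M)-\chi(\hat M)$ is an achievable private rate [2, 3]. The codewords of [2] are mixtures of product states indexed by typical sequences, so they meet the constraint if the ensemble has average energy below $E$. See also [18] for cost constraints.
4. Entropy is continuous in trace norm on the states of finitely many modes with mean photon number below any fixed bound [19].

The next statement is essentially known [4, 8, 9]. It shows that a separation requires a coupling in the energy observable.

**Proposition 1.** *If $\Omega_{jk}=0$ whenever $\eta_j>1/2\ge\eta_k$, then $P(E)=Q(E)$ for all $E$.*

**Proof.** Raise every transmissivity below $1/2$ to $1/2$. This cannot decrease $P(E)$, and the new channel is degradable. Its private capacity is therefore its single-use constrained coherent information [1, Theorem 3]. Coherent information is subadditive over degradable channels [20] and vanishes at transmissivity $1/2$. The marginal on the modes with $\eta_j>1/2$ meets the energy constraint by itself. Hence $P(E)$ is at most the constrained coherent information of these modes, which is at most $Q(E)$. ∎

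Our quantitative results assume that exactly one mode favors the receiver.

**Condition 1.** We have $m\ge2$ and $\eta_1>1/2>\eta_2,\dots,\eta_m$. We set $d=\min_{j\ge2}(1-2\eta_j)>0$.

## III. Entropy along a path of pure-loss channels

In this section $\rho$ has bounded total photon number, $|\psi\rangle$ purifies $\rho$, and $0<A<1$. Let $V_A$ be the isometry that acts in each use as $|z\rangle\mapsto|A^{1/2}z\rangle\otimes|(1-A)^{1/2}z\rangle$. Denote the annihilation operators of the two outputs by $\hat c_{ij}$ and $\hat c'_{ij}$. Let $C$ consist of the first outputs, and let $C'$ consist of the second outputs and the purifying system. Take a Schmidt decomposition

$$
|\psi_A\rangle=V_A|\psi\rangle=\sum_k\sqrt{p_k}\,|k\rangle_C|k\rangle_{C'},\qquad p_k>0 .
$$

Removing an input photon is equivalent to removing a photon from either output:

$$
|\xi_i(u)\rangle:=V_A\,\hat a_i(u)|\psi\rangle=\hat c_i(A^{-1/2}u)|\psi_A\rangle=\hat c'_i((1-A)^{-1/2}u)|\psi_A\rangle. \tag{6}
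$$

It follows that $|\xi_i(u)\rangle$ lies in the span of the vectors $|k,l\rangle=|k\rangle_C|l\rangle_{C'}$. For a real function $f$, define a Hermitian $m\times m$ matrix $[f(\nu)]_A$ by

$$
u^\dagger[f(\nu)]_A\,u=\frac1n\sum_{i,k,l}f\!\left(\ln\frac{p_k}{p_l}\right)|\langle k,l|\xi_i(u)\rangle|^2. \tag{7}
$$

The ratios $p_k/p_l$ are the eigenvalues of the modular operator of $C$. Note that $[f(\nu)]_A=\sum_\nu f(\nu)\mu_\nu$ is a finite sum, with matrices $\mu_\nu\ge0$ that add up to $N$. For $K>0$ we also need a truncation of the function $\nu$:

$$
F_K(\nu)=K-\int_{-K}^K\frac{ds}{1+e^{\nu+s}}=\nu-\ln(1+e^{\nu-K})+\ln(1+e^{-\nu-K}). \tag{8}
$$

It satisfies $|F_K|\le K$.

**Lemma 1.** *Let $0<A<1$. Then*

$$
[e^\nu]_A\le N+A^{-1},\qquad[e^{-\nu}]_A\le N+(1-A)^{-1}. \tag{9}
$$

*Along any real-analytic path of such matrices,*

$$
\frac{d}{dt}S(A)=\operatorname{Tr}\{\dot A\,[\nu]_A\}. \tag{10}
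$$

*If $A'>0$ and $A+A'\le1$, then*

$$
[F_K(\nu)]_A+[F_K(\nu)]_{A'}\ge0\qquad\text{and}\qquad[\nu]_A+[\nu]_{A'}\ge0. \tag{11}
$$

**Proof.** Let $X=\hat c_i(A^{-1/2}u)$. By (6), $\langle k,l|\xi_i(u)\rangle=\sqrt{p_l}\,\langle k|X|l\rangle$. Therefore

$$
\sum_{k,l}\frac{p_k}{p_l}|\langle k,l|\xi_i(u)\rangle|^2\le\langle\psi_A|XX^\dagger|\psi_A\rangle=\|\xi_i(u)\|^2+u^\dagger A^{-1}u,
$$

where the equality is the canonical commutation relation. Averaging over $i$ proves the first bound in (9). The second follows in the same way from the last expression in (6).

For (10), the marginal $\rho_C$ is an analytic family of finite Hermitian matrices, so its eigenvalues and eigenvectors can be chosen analytic [21]. A nonnegative analytic eigenvalue $p$ has no simple zeros, so $p\ln p$ is continuously differentiable, with derivative zero wherever $p=0$. Taking logarithms on supports, we obtain

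$$
n\dot S=-\operatorname{Tr}\{\dot\rho_C\ln\rho_C\}=-2\operatorname{Re}\langle\psi_A|\ln\rho_C|\dot\psi_A\rangle .
$$

With $T=A^{1/2}$ and $T'=(1-A)^{1/2}$, the product rule gives

$$
|\dot\psi_A\rangle=\sum_{i,j,j'}\left(\dot T_{j'j}\,\hat c_{ij'}^\dagger+\dot T'_{j'j}\,\hat c'^{\,\dagger}_{ij'}\right)V_A\,\hat a_{ij}|\psi\rangle .
$$

In the terms containing $\hat c^\dagger$, substitute $\langle\psi_A|\ln\rho_C=\langle\psi_A|\ln\rho_{C'}$. Each creation operator then commutes with the adjacent logarithm, and we can apply it to $\langle\psi_A|$ using (6). Define $B$ by $u^\dagger Bu=\frac1n\sum_i\langle\xi_i(u)|\ln\rho_C|\xi_i(u)\rangle$, and define $B'$ likewise with $\rho_{C'}$. The result is

$$
\dot S=-2\operatorname{Re}\operatorname{Tr}\{T\dot TB'\}-2\operatorname{Re}\operatorname{Tr}\{T'\dot T'B\}=\operatorname{Tr}\{\dot A(B-B')\}.
$$

Since $B-B'=[\nu]_A$, this proves (10).

For (11), split the input into three outputs, with matrices $A$, $A'$ and $1-A-A'$. Call the first two $C$ and $\tilde C$, and call the joint pure state $\Psi$. Both $[\,\cdot\,]_A$ and $[\,\cdot\,]_{A'}$ can be computed in this dilation, since (7) is unchanged by an isometry on $C'$. Let $\xi$ be the image of $\hat a_i(u)|\psi\rangle$. Minimizing entry by entry over operators $O$ on $C$ gives, for real $s$,

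$$
\min_O\left(\|\xi-O\Psi\|^2+e^s\|O^\dagger\Psi\|^2\right)=\sum_{k,l}\frac{e^sp_k}{p_l+e^sp_k}\,|\langle k,l|\xi\rangle|^2. \tag{12}
$$

The minimum can only decrease if $O$ may act on the whole complement of $\tilde C$. The new minimum is given by the same formula with the Schmidt decomposition for $\tilde C$ and with $p_k,p_l$ exchanged. Averaging over $i$, we find

$$
\left[\frac1{1+e^{\nu-s}}\right]_{A'}\le N-\left[\frac1{1+e^{\nu+s}}\right]_A .
$$

Integrating over $s\in[-K,K]$ gives the first inequality in (11). Letting $K\to\infty$ gives the second. ∎

**Remark 1.** Entropy derivatives under loss are a standard tool; see, for example, [22]. Wilde [23] uses the balanced case of (6) and a Schmidt decomposition to bound an information variance. The proof of (11) is the variational argument for monotonicity of the modular operator [24, 25], and (11) is a form of operator weak monotonicity [26]. Our pairing of two disjoint outputs in Proposition 3 is motivated by the symmetric-side-channel bound of [27].

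## IV. Converse bounds at every block length

### A. Comparison with a thermal beam

We assume Condition 1 throughout Sections IV and V. A *beam* is a pair $(v,x)$, where $x>0$ and $v$ is a unit vector that satisfies $v^\dagger Mv>1/2$ and is not an eigenvector of $M$. It represents a thermal state with $x$ photons in the mode $v$. Put

$$
\eta=v^\dagger Mv,\qquad\sigma=2\eta-1,\qquad q=\frac{(M-\eta)v}{\sqrt{\eta(1-\eta)\sigma}},\qquad\Sigma_v=\frac{\Sigma vv^\dagger\Sigma}{\sigma}. \tag{13}
$$

Then $1/2<\eta<1$, and $q$ is a nonzero vector orthogonal to $v$. We claim that

$$
\Sigma\le\Sigma_v-d\,(1-vv^\dagger). \tag{14}
$$

Indeed, $u^\dagger(\Sigma-\Sigma_v)u$ is the minimum of $(u+\zeta v)^\dagger\Sigma(u+\zeta v)$ over $\zeta\in\mathbb C$. The first coordinate of $v$ is nonzero because $\sigma>0$. Choosing $\zeta$ to cancel the first coordinate of $u$ gives a value at most $-d\|u+\zeta v\|^2\le-d\,u^\dagger(1-vv^\dagger)u$.

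For $t\in[0,1]$, define

$$
\frac1{\tau_t}=\frac{1-t}{1-\eta}+\frac t\eta,\qquad A_t=\tau_t\left(\frac{1-t}{1-\eta}\hat M+\frac t\eta M\right),\qquad r_t=\frac{A_tv}{\tau_t},\qquad R_t=\tau_t\,r_tr_t^\dagger. \tag{15}
$$

The matrix $A_t$ runs along the segment from $\hat M$ to $M$. Since $v^\dagger A_tv=\tau_t$, we have $\dot A_t=\dot\tau_t\Sigma/\sigma$. The matrix $R_t$ describes the one output mode of $\mathcal L_{A_t}$ that the beam illuminates, and $R_t\le A_t$ by the Cauchy–Schwarz inequality.

Direct differentiation gives $\dot\tau_t=\tau_t^2\sigma/[\eta(1-\eta)]$ and $\dot r_t=(M-\eta)v/[\eta(1-\eta)]$. Hence

$$
\frac{\tau_t^2}{\dot\tau_t}\,\dot r_t\dot r_t^\dagger=qq^\dagger,\qquad\dot R_t+qq^\dagger=\frac{(\dot A_tv)(\dot A_tv)^\dagger}{\dot\tau_t}=\frac{\dot\tau_t}{\sigma}\Sigma_v. \tag{16}
$$

Integrating the second identity gives

$$
R_1-R_0=\Sigma_v-qq^\dagger. \tag{17}
$$

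As in [1, Theorem 6], we compare an arbitrary input with the thermal one. The tangent to the entropy of the illuminated mode is

$$
\ell_t=g(\tau_tx)+\beta_t\left(\operatorname{Tr}\{R_tN\}-\tau_tx\right),\qquad\beta_t=\ln\!\left(1+\frac1{\tau_tx}\right)\le\beta_0. \tag{18}
$$

**Lemma 2.** *Let $\rho$ have bounded total photon number, and let $0<A<1$ satisfy $A\ge R_t$. Then*

$$
\operatorname{Tr}\{\dot R_t[\nu]_A\}\le\dot\ell_t+q^\dagger\left[2+(\beta_0-\nu)_+\right]_Aq. \tag{19}
$$

**Proof.** We drop the subscript $t$ and put $y=\nu-\beta$. From $A\ge\tau rr^\dagger$ we get $r^\dagger A^{-1}r\le1/\tau$. Since $e^{-\beta}=\tau x/(1+\tau x)$, the bound (9) gives

$$
\dot\ell=\beta\operatorname{Tr}\{\dot RN\}+\dot\tau\,\frac{x-r^\dagger Nr}{1+\tau x}\ge\beta\operatorname{Tr}\{\dot RN\}+\dot\tau\,r^\dagger[e^y-1]_A\,r .
$$

Consequently,

$$
\begin{aligned}
\operatorname{Tr}\{\dot R[\nu]_A\}-\dot\ell&\le\sum_\nu\left(-\dot\tau(e^y-1-y)\,r^\dagger\mu_\nu r+2\tau y\operatorname{Re}\,r^\dagger\mu_\nu\dot r\right)\\
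&\le\sum_{\nu\ne\beta}\frac{y^2}{e^y-1-y}\,q^\dagger\mu_\nu q .
\end{aligned}
$$

The second inequality follows by completing the square and using (16). Finally, $y^2/(e^y-1-y)\le2+(-y)_+$. For $y>0$ this follows from the Taylor series, and for $y<0$ it is equivalent to $\tanh(|y|/2)\le|y|/2$. ∎

In the next two propositions we write

$$
c_N=(2+\|q\|^2)\left(\operatorname{Tr}N+\frac m{1-\eta}\right),\qquad K_t=K-\ln[t(1-t)],
$$

so that $\int_0^1K_t\,dt=K+2$.

Both proofs may assume that the photon number is bounded and that $0<M<1$. For the first reduction, project each state onto at most $L$ photons, normalize, and let $L\to\infty$. The correlation matrices converge, and so do the entropies by Fact 4. For the second, replace $M$ by $(1-\delta)M+\delta/2$. This preserves the hypotheses, and both sides of each bound converge as $\delta\to0$ for a fixed input of bounded photon number.

### B. Private information

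**Proposition 2.** *For every beam, every $K\ge\beta_0$, every $n$, and every finite ensemble of finite energy,*

$$
\chi(M)-\chi(\hat M)\le\ell_1-\ell_0+(4+K)\,q^\dagger Nq+c_Ne^{-K}. \tag{20}
$$

**Proof.** Let $[\nu]_A$ refer to the average state, and let $Y_A$ be the ensemble average of the corresponding matrices for the individual states. By (10), the gradient of $\chi$ is $[\nu]_A-Y_A$. It is positive semidefinite because $\chi$ is nondecreasing. Also, $Y_A+Y_{1-A}\ge0$ by (11). With $A=\hat M+s\Sigma$, we have

$$
\begin{aligned}
\chi(M)-\chi(\hat M)&=\int_0^1\operatorname{Tr}\{\Sigma([\nu]_A-Y_A)\}\,ds\\
&\le\int_0^1\operatorname{Tr}\{\Sigma_v([\nu]_A-Y_A)\}\,ds\\
&\le\int_0^1\operatorname{Tr}\{\Sigma_v[\nu]_A\}\,ds\\
&=\int_0^1\operatorname{Tr}\{(\dot R_t+qq^\dagger)[\nu]_{A_t}\}\,dt\\
&\le\ell_1-\ell_0+\int_0^1q^\dagger\left[2+\max\{\beta_0,\nu\}\right]_{A_t}q\,dt .
\end{aligned}
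$$

The first inequality follows from (14). The second holds because $\Sigma_v\ge0$ and the reflection $s\mapsto1-s$ sends $A$ to $1-A$. The next equality is a change of variables using (16), and the last inequality is Lemma 2.

Now $\max\{\beta_0,\nu\}\le K_t+e^{\nu-K_t}$. From (15) we have $A_t\ge(1-\eta)\,t(1-t)$, so (9) gives $e^{-K_t}q^\dagger[e^\nu]_{A_t}q\le c_Ne^{-K}$. Integration yields (20). ∎

### C. Coherent information

The next bound is the central step. For large $K$, its coefficient of $q^\dagger Nq$ is only a fraction of the one in (20).

**Proposition 3.** *For a beam, let $\theta=(1-d/\|q\|^2)_+<1$. For every $K\ge\beta_0$, every $n$, and every state of finite energy,*

$$
S(M)-S(\hat M)\le\ell_1-\ell_0+\left(4+\max\left\{\frac{K+\beta_0}2,\ \theta K\right\}\right)q^\dagger Nq+c_Ne^{-K}. \tag{21}
$$

**Proof.** The output modes that the beam leaves dark are described by $Z_0=\hat M-R_0$ and $Z_1=M-R_1$. Both matrices lie between $0$ and $1$, and both have kernel $\mathbb Cv$. By (17) and (14),

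$$
Z_1-Z_0=\Sigma-\Sigma_v+qq^\dagger\le\theta\,qq^\dagger. \tag{22}
$$

We join $\hat M$ to $M$ by the analytic path

$$
M_t=R_t+(1-t)Z_0+tZ_1>0 .
$$

The map $(r,a)\mapsto rr^\dagger/a$ is jointly convex for $a>0$, and $r_t$ and $1/\tau_t$ are affine in $t$. Hence $R_t\le(1-t)R_0+tR_1$, and so $M_t\le(1-t)\hat M+tM<1$. In particular,

$$
M_t+M_{1-t}\le1,\qquad1-M_t\ge t(1-t),\qquad M_t\ge tZ_1. \tag{23}
$$

Fix $t\in(0,1)$, write $F=F_{K_t}(\nu)$, and take all brackets at $M_t$. By (8), $\nu=F+f_+-f_-$, where $0\le f_\pm\le e^{\pm\nu-K_t}$. Bounding the convex function $(\beta_0-F)_+$ by its chord on $[-K_t,K_t]$ gives

$$
(\beta_0-\nu)_+\le\frac{K_t+\beta_0}{2K_t}(K_t-F)+f_- .
$$

Define $X_t=Z_1-Z_0-\frac{K_t+\beta_0}{2K_t}qq^\dagger$. From (10) and Lemma 2,

$$
\begin{aligned}
\frac d{dt}S(M_t)-\dot\ell_t&\le q^\dagger[2+(\beta_0-\nu)_+]\,q+\operatorname{Tr}\{(Z_1-Z_0)[\nu]\}\\
&\le\left(2+\frac{K_t+\beta_0}2\right)q^\dagger Nq+\operatorname{Tr}\{X_t[F]\}\\
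&\qquad+e^{-K_t}\operatorname{Tr}\{Z_1[e^\nu]+(Z_0+qq^\dagger)[e^{-\nu}]\}.
\end{aligned} \tag{24}
$$

By (9) and (23), the last trace is at most

$$
\operatorname{Tr}N+\frac mt+(1+\|q\|^2)\left(\operatorname{Tr}N+\frac m{t(1-t)}\right).
$$

The last line of (24) is therefore at most $c_Ne^{-K}$.

Both $K_t$ and $X_t$ are invariant under $t\mapsto1-t$. When integrating (24), we may thus replace $[F]$ by

$$
\bar F_t=\tfrac12\left([F_{K_t}]_{M_t}+[F_{K_t}]_{M_{1-t}}\right).
$$

Since $M_t+M_{1-t}\le1$, inequality (11) shows that $0\le\bar F_t\le K_tN$. Together with (22), this gives

$$
\operatorname{Tr}\{X_t\bar F_t\}\le\left(\theta K_t-\frac{K_t+\beta_0}2\right)_+q^\dagger Nq .
$$

The total coefficient of $q^\dagger Nq$ is then $2+\max\{(K_t+\beta_0)/2,\ \theta K_t\}$. It exceeds the same expression with $K$ in place of $K_t$ by at most $K_t-K$, whose integral is $2$. This proves (21). ∎

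## V. Implications for capacities

### A. Upper bounds

The coherent information of a beam is

$$
I=g(\eta x)-g((1-\eta)x). \tag{25}
$$

**Definition 1.** A beam is *stable at energy $E$* if $x\,v^\dagger\Omega v=E$ and, for some $\lambda>0$, the matrix

$$
\Gamma=\lambda\Omega-\beta_1R_1+\beta_0R_0 \tag{26}
$$

annihilates $v$ and is positive definite on $v^\perp$.

The equation $\Gamma v=0$ reads $(\beta_1M-\beta_0\hat M)v=\lambda\Omega v$. It is the Lagrange condition for a critical point of $I$ at fixed energy. For a stable beam, set

$$
\kappa=\min\{w^\dagger\Gamma w:\ q^\dagger w=1\}=\frac1{q^\dagger(\Gamma+vv^\dagger)^{-1}q}, \tag{27}
$$

so that $\Gamma\ge\kappa\,qq^\dagger$. The minimizer is unique up to adding a multiple of $v$. From now on $w$ denotes the minimizer with $v^\dagger\Sigma w=0$. Equations (18) and (26) give

$$
\ell_1-\ell_0=I+\lambda\left(\operatorname{Tr}\{\Omega N\}-E\right)-\operatorname{Tr}\{\Gamma N\}. \tag{28}
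$$

**Proposition 4.** *Let a beam be stable at energy $E$, with $\kappa\ge\beta_0+4$. Put $c_E=(2+\|q\|^2)\left(E\|\Omega^{-1}\|+m/(1-\eta)\right)$. Then*

$$
P(E)\le I+c_E\,e^{4-\kappa}, \tag{29}
$$

$$
I\le Q(E)\le I+c_E\exp\left(-\min\left\{2\kappa-\beta_0-8,\ \frac{\kappa-4}\theta\right\}\right), \tag{30}
$$

*where the second entry of the minimum is omitted if $\theta=0$.*

**Proof.** If $\operatorname{Tr}\{\Omega N\}\le E$, then $c_N\le c_E$, and (28) gives $\ell_1-\ell_0\le I-\kappa\,q^\dagger Nq$. Apply Proposition 2 with $K=\kappa-4$, and Proposition 3 with $K$ equal to the minimum in (30). In both cases $K\ge\beta_0$, and the net coefficient of $q^\dagger Nq$ is nonpositive. The resulting bounds do not depend on $n$, so Facts 1 and 2 give the upper bounds. The lower bound follows from Fact 1 applied to copies of the beam. ∎

### B. Achievability with artificial noise

**Proposition 5.** *Let a beam be stable at energy $E$, and put $c_\Omega=\|\Omega\|\,\|\Omega^{-1}\|$. If $c_\Omega^2\|w\|^4e^{-\kappa}\le\min\{x,1\}$, then*

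$$
P(E)\ge I+e^{-\kappa-5}\,\|w\|^{-2\eta/\sigma}. \tag{31}
$$

**Proof.** Let $b_0=w^\dagger R_0w$ and $b_1=w^\dagger R_1w$. Equation (17) gives $b_0-b_1=1$, while $v^\dagger\Sigma w=0$ gives $\eta b_1=(1-\eta)b_0$. Hence $b_0=\eta/\sigma$ and $\|w\|^2\ge b_0>1$. Set

$$
\epsilon=e^{-\kappa-5}\|w\|^{-2b_0},\qquad x'=x-\epsilon\,\frac{w^\dagger\Omega w}{v^\dagger\Omega v}.
$$

The hypothesis implies $c_\Omega^2\|w\|^4\epsilon\le e^{-5}\min\{x,1\}$. In particular, $x'>0$ and $b_1\epsilon\le1$.

The sender prepares the coherent state $|\zeta v+\zeta'w\rangle$. Here $\zeta$ and $\zeta'$ are independent circular complex Gaussian variables of variances $x'$ and $\epsilon$. The ensemble is labeled by $\zeta$, and $\zeta'$ is discarded. The average state is thermal with $N=x'vv^\dagger+\epsilon ww^\dagger$, and its energy is $E$.

Let $z=w^\dagger(\hat M-R_0)w$. Then

$$
\begin{aligned}
\chi(M)&\ge\chi(R_1)=g(\operatorname{Tr}\{R_1N\})-g(b_1\epsilon),\\
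\chi(\hat M)&\le g(\operatorname{Tr}\{R_0N\})+g(z\epsilon)-g((z+b_0)\epsilon).
\end{aligned}
$$

The first bound is data processing. The second is subadditivity of entropy over the outputs $R_0$ and $\hat M-R_0$, the latter of which receives only the noise.

Put $\delta=\operatorname{Tr}\{R_1N\}-\eta x$, so that $|\delta|\le c_\Omega\|w\|^2\epsilon$. Since $g(a)+a\ln a$ is convex, we have $g(a+\delta)\ge g(a)+g'(a)\delta-\delta^2/a$. Using this at $a=\eta x$, the concavity of $g$ at $(1-\eta)x$, and (28), we obtain

$$
g(\operatorname{Tr}\{R_1N\})-g(\operatorname{Tr}\{R_0N\})\ge\ell_1-\ell_0-\frac{\delta^2}{\eta x}\ge I-(\kappa+1)\epsilon .
$$

Concavity and $z+b_0\le\|w\|^2$ give

$$
g((z+b_0)\epsilon)-g(z\epsilon)\ge b_0\epsilon\ln\frac1{\|w\|^2\epsilon}.
$$

Finally, $g(a)\le a(2-\ln a)$ for $a\le1$, and $b(2-\ln b)<3$ for all $b>0$. Therefore $g(b_1\epsilon)\le b_1\epsilon\ln(1/\epsilon)+3\epsilon$. Adding the three estimates yields

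$$
\chi(M)-\chi(\hat M)\ge I+\epsilon\left(\ln\frac1\epsilon-\kappa-b_0\ln\|w\|^2-4\right)=I+\epsilon .
$$

To apply Fact 3, round $\zeta$ toward zero onto a finite set, which makes the energy strictly less than $E$. Then truncate the photon number of each of the finitely many states. By Fact 4, the Holevo informations converge as the truncation is removed and the rounding is refined. Hence $I+\epsilon$ is achievable. ∎

## VI. Separation of the private and quantum capacities

### A. Low energy

Under Condition 1, Sylvester's law of inertia shows that $\Omega^{-1}\Sigma$ has exactly one positive eigenvalue $\lambda_*$, and that it is simple. Let $v_*$ be a corresponding unit eigenvector.

**Theorem 1.** *Assume Condition 1, and suppose that $\Omega_{1j}\ne0$ for some $j\ne1$. Define*

$$
\alpha=1+\frac{1-(v_*^\dagger\Sigma v_*)^2}{(v_*^\dagger\Omega v_*)(v_*^\dagger\Omega^{-1}v_*)-1}. \tag{32}
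$$

*Then $1<\alpha<\infty$, and there are constants $c_1,c_2,E_0>0$ such that*

$$
c_1E^\alpha\le P(E)-Q(E)\le c_2E^\alpha\qquad\text{for }0<E<E_0 .
$$

*Both capacities equal $\lambda_*E\ln(1/E)+O(E)$ as $E\to0$.*

**Proof.** We have $\sigma_*:=v_*^\dagger\Sigma v_*=\lambda_*v_*^\dagger\Omega v_*>0$. If $v_*$ were an eigenvector of $M$, it would be proportional to the first basis vector. The equation $\Sigma v_*=\lambda_*\Omega v_*$ would then force $\Omega_{1j}=0$ for all $j\ne1$. So $v_*$ is not an eigenvector of $M$. Hence $\sigma_*<1$, and the vector $q_*$ defined by (13) is nonzero.

Let $L=\ln(1/E)$. Choose a unit vector $v$ that maximizes (25) with $x=E/v^\dagger\Omega v$. Uniformly over unit vectors,

$$
I=EL\,\frac{v^\dagger\Sigma v}{v^\dagger\Omega v}+O(E).
$$

The maximum is thus $\lambda_*EL+O(E)$, and $v\to v_*$ once its phase is chosen so that $v_*^\dagger v\ge0$. For small $E$, the pair $(v,x)$ is a beam and satisfies the Lagrange condition.

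Since $\beta_0$ and $\beta_1$ both equal $L+O(1)$, that condition becomes $(\Sigma-\lambda\Omega/L)v=O(1/L)$. Taking the inner product with $v_*$ gives $\lambda=\lambda_*L+O(1)$. Simplicity of $\lambda_*$ then gives $v=v_*+O(1/L)$. By (17) and (26),

$$
\frac\Gamma L=\lambda_*\left(\Omega-\frac{\Omega v_*v_*^\dagger\Omega}{v_*^\dagger\Omega v_*}\right)+q_*q_*^\dagger+O(1/L).
$$

The limit is positive definite on $v_*^\perp$. So the beam is stable for small $E$, and $w$ stays bounded.

The quadratic form of the matrix in parentheses is $u\mapsto\min_\zeta(u+\zeta v_*)^\dagger\Omega(u+\zeta v_*)$. Since $q_*\perp v_*$, definition (27) gives

$$
\kappa=\left(1+\frac{\lambda_*}{q_*^\dagger\Omega^{-1}q_*}\right)L+O(1).
$$

Substituting $q_*=(\Sigma-\sigma_*)v_*/\sqrt{\sigma_*(1-\sigma_*^2)}$ and $\Sigma v_*=\lambda_*\Omega v_*$, we find

$$
q_*^\dagger\Omega^{-1}q_*=\lambda_*\,\frac{(v_*^\dagger\Omega v_*)(v_*^\dagger\Omega^{-1}v_*)-1}{1-\sigma_*^2}.
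$$

Hence $\kappa=\alpha L+O(1)$, with $1<\alpha<\infty$.

Because $\alpha>1$, the hypotheses of Propositions 4 and 5 hold for small $E$. The constant $c_E$ stays bounded, so (29) and (31) give $P(E)-I=\Theta(E^\alpha)$. Moreover, $\theta$ stays below some $\bar\theta\in(0,1)$. Then (30) gives

$$
0\le Q(E)-I=O(E^{\alpha'}),\qquad\alpha'=\min\{2\alpha-1,\ \alpha/\bar\theta\}>\alpha .
$$

Subtracting the two estimates proves the theorem. ∎

### B. Weak coupling at any energy

Write $M=\eta_1\oplus M'$, and consider

$$
\Omega=\begin{pmatrix}\omega&\gamma h^\dagger\\ \gamma h&\Omega'\end{pmatrix},\qquad\omega>0,\quad\Omega'>0,\quad h\ne0, \tag{33}
$$

with $\gamma$ real and small. For $\eta_1<1$ and $E>0$, define

$$
\bar\beta_1=g'(\eta_1E/\omega),\qquad\bar\beta_0=g'((1-\eta_1)E/\omega),\qquad\bar\lambda=\frac{\eta_1\bar\beta_1-(1-\eta_1)\bar\beta_0}\omega,
$$

$$
W=\bar\lambda\Omega'+\bar\beta_0(1-M')-\bar\beta_1M',\qquad u=(\eta_1-M')W^{-1}h .
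$$

Under Condition 1, we have $\bar\lambda>0$ because $ag'(a)$ is strictly increasing. We also have $W>0$, because $\bar\beta_0>\bar\beta_1$ and $M'<1/2$. Thus $u\ne0$.

**Theorem 2.** *Assume Condition 1 and $\eta_1<1$, and let $\Omega$ be as in (33). For each fixed $E>0$, we have $P(E)>Q(E)$ for all sufficiently small $\gamma\ne0$, and*

$$
\lim_{\gamma\to0}\gamma^2\ln\left[P(E)-Q(E)\right]=-c,\qquad c=\frac{\eta_1(1-\eta_1)(2\eta_1-1)}{\bar\lambda\;u^\dagger\Omega'^{-1}u}. \tag{34}
$$

**Proof.** Take $v$ proportional to $(1,z)$, with $z\in\mathbb C^{m-1}$, and take $x=E/v^\dagger\Omega v$. Then (25) is smooth near $(z,\gamma)=(0,0)$. To second order it equals

$$
I\big|_{z=0}-\frac E\omega\left(z^\dagger Wz+2\gamma\bar\lambda\operatorname{Re}z^\dagger h\right).
$$

The implicit function theorem provides a critical point $z=-\gamma\bar\lambda W^{-1}h+O(\gamma^2)$. At this point,

$$
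(M-\eta)v=\gamma\bar\lambda\,(0,u)+O(\gamma^2),\qquad\lambda\to\bar\lambda,\qquad\Gamma\to0\oplus\bar\lambda\Omega'.
$$

For small $\gamma\ne0$ we therefore have a stable beam. Equations (13) and (27) give $\gamma^2\kappa\to c$ and $\|w\|=O(1/|\gamma|)$. The quantities $\beta_0$ and $c_E$ stay bounded, and $\theta=0$ for small $\gamma$ because $q\to0$.

Propositions 4 and 5 now apply. They give $\ln[P(E)-I]=-\kappa+O(\ln(1/|\gamma|))$ and $0\le Q(E)-I=O(e^{-2\kappa})$, which imply (34). ∎

### C. Classification of products of pure-loss channels

The next theorem does not assume Condition 1.

**Theorem 3.** *Let $\eta_1,\dots,\eta_m\in[0,1]$. The equality $P(E)=Q(E)$ holds for every $\Omega>0$ and every $E>0$ if and only if all $\eta_j\ge1/2$ or all $\eta_j\le1/2$.*

**Proof.** If all $\eta_j\ge1/2$, the equality is [1, Theorem 3]. If all $\eta_j\le1/2$, both capacities vanish by Fact 2.

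Otherwise, relabel the modes so that $\eta_1>1/2>\eta_2$. Theorem 1 provides an energy observable on these two modes, and an energy $E$, for which their capacities satisfy $P_2>Q_2$. Give each remaining mode a frequency $\omega$ and no coupling. Leaving those modes in the vacuum shows that $P(E)\ge P_2$.

For any admissible input, each remaining mode carries at most $E/\omega$ photons per use. Their joint entropy per use at either output is therefore at most $(m-2)g(E/\omega)$. Subadditivity at the receiver and the Araki–Lieb inequality at the environment give

$$
Q(E)\le Q_2+2(m-2)\,g(E/\omega).
$$

This is less than $P_2$ when $\omega$ is large. ∎

### D. Special case: a beam splitter with two inputs

Let $M=\operatorname{diag}(1,0)$, so that the receiver gets one mode and the environment gets the other. Suppose that $\Omega_{12}\ne0$, and let $v_\perp$ be a unit vector orthogonal to $v_*$. The numerator in (32) is $|v_\perp^\dagger\Sigma v_*|^2$, and the denominator is $|v_\perp^\dagger\Omega v_*|^2/\det\Omega$. Therefore

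$$
\alpha=1+\lambda_*^2\det\Omega .
$$

As $\Omega_{12}\to0$, this tends to $1+\Omega_{22}/\Omega_{11}$. By continuity, every exponent $\alpha>1$ occurs already for two modes.

If $\Omega_{11}=\Omega_{22}$, then $\Omega^{-1}\Sigma$ is traceless, so $\lambda_*^2=1/\det\Omega$ and $\alpha=2$. In the normal modes of $\Omega$, the sender feeds both inputs of a balanced beam splitter, with photon energies $\Omega_{11}\pm|\Omega_{12}|$, and the receiver gets one output. When the two photon energies are equal, Proposition 1 gives $P=Q$. Whenever they differ,

$$
P(E)-Q(E)=\Theta(E^2)\qquad\text{as }E\to0 .
$$

## VII. Conclusion

Among products of pure-loss channels, the equality of private and quantum capacities in [1] holds for all observables (1) and all energies only in the degradable case and in the case where both capacities vanish. With one transmissivity above $1/2$ and the rest below, the capacities agree at all energies exactly when the first mode is uncoupled. Otherwise Theorem 1 gives the order of the gap at low energy, and for $\eta_1<1$ Theorem 2 gives its exponential rate at weak coupling.

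We have not evaluated either capacity exactly in the coupled case, and the gaps that we certify are small. It remains open whether a fixed coupling separates the capacities at every energy, and what the leading constant in Theorem 1 is. Finding the order of the gap when several transmissivities exceed $1/2$ appears to require a version of Lemma 2 for several beams at once. It would also be useful to extend Lemma 1 to quantum-limited amplifiers.
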